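# Uniform Approximation of Discontinuous Functions by Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions on a convex subset of $\mathbb R^d$ are uniform limits of linear combinations of indicators of half-spaces or, more generally, of intersections of $k$ half-spaces. Parity is the only obstruction. Up to factors depending only on $d$ and $k$, the distance from an arbitrary bounded function to these combinations equals its largest correlation with parity on an "asymptotic cube" with $2^{k+1}$ vertices. For $k=1$ this is a four-point test in every dimension, and the best constant has exact order $d$.

The case $k=1$ is that of Heaviside networks with one hidden layer. Here the result supplies the multivariable analog of the regulated functions, which Donahue, Gurvits, Darken and Sontag left open. General $k$ corresponds to a second hidden layer of fan-in $k$. We also show that fan-in of order $\sqrt{d\log(1/\epsilon)}$ is necessary and sufficient to approximate the indicator of a convex polytope within $\epsilon$, however many facets it has.

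The proofs combine a discrete Taylor expansion on the flags of a hyperplane arrangement with an analysis of the cumulants of a random flag.

*AMS classification:* 41A30, 41A63, 52C35, 68T07

*Key words and phrases:* Heaviside network, regulated function, Whitney inequality, hyperplane arrangement, parity

## 1. Introduction

We study the approximation of a bounded function of $d$ real variables, in the supremum norm, by polynomials of fixed degree in indicators of half-spaces. On a compact set, degree one suffices for every continuous function (e.g., (Leshno et al. 1993)). The approximants themselves have jumps, however, so their closure contains much more than the continuous functions. Our aim is to identify this closure and to estimate the distance to it.

Donahue, Gurvits, Darken and Sontag (1997, Appendix A) met the problem while comparing convex with linear approximation. On a compact interval, the closed span of the Heaviside functions consists of the *regulated* functions, those with one-sided limits everywhere (Dieudonné 1960, VII.6). They showed that in the plane the closed span misses even the indicator of a square, and they left open what should replace the regulated functions in several variables.

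Two definitions are needed to state the answer.

### 1.1. Approximants of Order $k$

A *half-space* is a set $\{x\in\mathbb R^d\mid w\cdot x+b\ge0\}$, where $w=0$ is allowed. Let $N_k$ be the linear span of the indicators of intersections of $k$ half-spaces, so that $N_0$ consists of the constants. For a bounded function $f$ on a nonempty set $K\subset\mathbb R^d$, put

$$E_k(f):=\inf_{h\in N_k}\ \sup_{x\in K}|f(x)-h(x)|.$$

There is no restriction on the number of terms in $h$ or on the coefficients, and $f$ need not be measurable.

### 1.2. Asymptotic Cubes

An *asymptotic $m$-cube* in $K$ is a family of sequences $(x_n^\sigma)_{n\ge1}$ in $K$, indexed by $\sigma\in\{0,1\}^m$, with the following property: for each half-space $H$ and all sufficiently large $n$, the function $\sigma\mapsto1_H(x_n^\sigma)$ depends on at most one coordinate of $\sigma$. Informally, this is a copy of the Boolean cube on which each neuron reads at most one bit. The vertices need not approach one another. Writing $|\sigma|=\sum_i\sigma_i$, define

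$$\omega_m(f):=\sup\ \limsup_{n\to\infty}\Big|\sum_\sigma(-1)^{|\sigma|}f(x_n^\sigma)\Big|,$$

where the supremum is over all asymptotic $m$-cubes in $K$.

Our main result (Theorem 3.1) is that, for every convex $K$ and every bounded $f$,

$$2^{-k-1}\,\omega_{k+1}(f)\ \le\ E_k(f)\ \le\ (2d+3)^k\,\omega_{k+1}(f).\tag{1.1}$$

In particular, $f$ is approximable if and only if $\omega_{k+1}(f)=0$. The constant on the right must grow with the dimension, as summarized in Table 1. We do not determine its exact order for $k\ge2$.

**Table 1.** Bounds on the order of the best constant in the right half of (1.1), for fixed $k$.

| $k$ | $0$ | $1$ | $\ge2$ |
|---|---|---|---|
| upper | $1$ | $d$ | $d^k$ |
| lower | $1$ | $d$ | $d^{\lceil k/2\rceil}$ |

### 1.3. Neural Nets

The elements of $N_1$ are the networks with one hidden layer of Heaviside units and a linear output. Since every function of $k$ bits is a polynomial in those bits, $N_k$ consists of the networks with two hidden layers in which each unit of the second layer has at most $k$ inputs. Without this restriction, two hidden layers represent exactly the polyhedral step functions (Khalife, Cheng and Basu 2024). A recent account of approximation by Heaviside networks is given in (Kong et al. 2025).

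The left half of (1.1) is the observation of Minsky and Papert (1969) that parity of $k+1$ bits is out of reach of units that read only $k$ of them. For $k=1$, several obstructions of the "exclusive or" kind are known from work on feedback laws and planar decision regions (Sontag 1992; Gibson 1996; Brightwell, Kenyon and Paugam-Moisy 1996). The new assertion is the converse: every failure of uniform approximation is witnessed by parity on a single cube.

### 1.4. Connections to Whitney's Theorem and to Arrangements

Inequality (1.1) has the form of Whitney's (1957) theorem, which bounds the error of polynomial approximation of degree $k$ by differences of order $k+1$. Brudnyi and Kalton (2000) studied how the constants in that theorem depend on the dimension. For affine approximation on the Boolean cube, Kalton and Roberts (1983) obtained a four-point estimate with an absolute constant. Table 1 shows that no such constant exists here.

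The closest antecedent of this work is (Varchenko and Gelfand 1987). There, functions on the open cells of a fixed hyperplane arrangement are filtered by their degree in the Heaviside functions of the arrangement, and the degree is detected by alternating sums around flags. We take the use of flags from that paper. A related criterion for piecewise linear functions appears in (Brunck et al. 2026). These results concern exact representation. To pass to uniform limits one needs estimates that do not depend on the arrangement, and our approximants use hyperplanes outside it.

### 1.5. Contents of the Paper

Section 2 works with a fixed arrangement. It shows that polynomials on flags can be realized by networks of the same order, and that a function on flags with small differences is close to a polynomial. Section 3 deduces (1.1) and proves the lower bounds in Table 1. Section 4 describes the closure of $N_1$ by one-sided limits and treats convex polytopes. Auxiliary lemmas are proved in the appendices.

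## 2. Approximation on Flags

In this section the points of space are replaced by finitely many "infinitesimal points," the flags of an arrangement. Theorem 2.2 transfers approximants from flags back to space without loss. Theorem 2.3 constructs approximants on flags, with a constant independent of the arrangement.

### 2.1. Flags and Cubes

Let $V=\mathbb R^{d+1}$ and identify $x\in\mathbb R^d$ with $(x,1)$, so that affine functions become linear forms $\ell\in V^*$. In this section $N_k$ denotes the span of the products of $k$ functions $1_{\{\ell\ge0\}}$ on $V$, and bars denote closure in the supremum norm on $V$. Clearly $N_k\subset N_{k+1}$ and

$$\overline{N_i}\cdot\overline{N_j}\subset\overline{N_{i+j}}.\tag{2.1}$$

An *arrangement* is a finite set $\mathcal A=-\mathcal A$ of nonzero forms spanning $V^*$. Two points lie in the same *cell* if each form of $\mathcal A$ has the same sign ($-1$, $0$ or $1$) at both. A *flat* is an intersection of kernels of forms of $\mathcal A$; both $V$ and $\{0\}$ are flats. We write $L\vee x$ for the smallest flat containing $L$ and $x$. The cell of $x$ spans $\{0\}\vee x$.

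If $L\subset M$ are flats with $\dim M=\dim L+1$, each of the two components of $M\setminus L$ is an *edge* from $L$ to $M$. The edge opposite to $e$ is $\bar e=-e$. A *path* is a possibly empty sequence of edges, each starting at the flat where the preceding one ends. Replacing all edges of a path $\beta$ by their opposites gives a path $\bar\beta$. A *flag* is a path starting at $\{0\}$.

Suppose that $\beta$ starts at $L$ and that $\ell\in V^*$ vanishes on $L$. The *sign of $\ell$ on $\beta$* is its sign on the first edge of $\beta$ on which it does not vanish, and is $0$ if there is no such edge. For a flag $\xi=(e_1,\dots,e_r)$ and vectors $v_j\in e_j$, this is the sign of $\ell$ at

$$v_1+\tau v_2+\dots+\tau^{r-1}v_r$$

for all small $\tau>0$. Thus $\xi$ has the signs of a cell, and we say that it *lies in* that cell. It ends at the flat spanned by the cell.

**Lemma 2.1.** *For each flat $L$ and each $x\in V$, there is a path from $L$ to $L\vee x$ on which every form of $\mathcal A$ vanishing on $L$ has the same sign as at $x$.*

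**Proof.** Consider the points at which each of these forms is zero or has the sign it has at $x$. They make up a polyhedral cone with lineality space $L$ and span $L\vee x$. Take a maximal chain $L=C_0\subset\dots\subset C_r$ of its faces. Their spans are flats of consecutive dimensions. The edges from $\operatorname{span}C_{j-1}$ to $\operatorname{span}C_j$ that meet $C_j$ form the required path. □

An *$m$-cube of paths* is a family $(\beta^\sigma)_{\sigma\in\{0,1\}^m}$ of paths starting at a common flat $L$, such that the sign on $\beta^\sigma$ of each $\ell\in V^*$ vanishing on $L$ depends on at most one coordinate of $\sigma$. One path is a $0$-cube, and any two paths from $L$ form a $1$-cube.

Cubes can be concatenated. If $(\alpha^\sigma)$ is an $m$-cube of flags ending at $L$ and $(\beta^{\sigma'})$ is an $r$-cube of paths starting at $L$, then

$$(\alpha^\sigma\beta^{\sigma'})\ \text{ is an $(m+r)$-cube of flags.}\tag{2.2}$$

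Indeed, a form takes its sign from $\beta^{\sigma'}$ if it vanishes on $L$, and from $\alpha^\sigma$ otherwise.

A function $F$ on a set $\Gamma$ of flags has *$m$th differences at most $\delta$* if $|\sum_\sigma(-1)^{|\sigma|}F(\xi^\sigma)|\le\delta$ for all $m$-cubes in $\Gamma$.

Finally, let $y_e(\beta)$ be $1$ if $\beta$ contains $e$, $-1$ if it contains $\bar e$, and $0$ otherwise. Let $\Pi_k$ be the space of polynomials of degree at most $k$ in the $y_e$, with $\Pi_{-1}=\{0\}$.

### 2.2. From Polynomials to Networks

**Theorem 2.2.** *Let $k\ge0$ and $p\in\Pi_k$, and let $p_M\in\Pi_{k-1}$ be given for each flat $M$. Then there is a $g\in\overline{N_k}$ such that, for every $x\in V$, the value $g(x)$ is a convex combination of the numbers $p(\xi)+p_M(\xi)$, where $M=\{0\}\vee x$ and $\xi$ ranges over the flags lying in the cell of $x$.*

**Proof.** We attach a random flag to each point and show that its moments of degree $j$ belong to $\overline{N_j}$.

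For an edge $e$ starting at $L$, let $U_e$ be the set of points at which every form of $\mathcal A$ that vanishes on $L$ but not on $e$ has the sign it has on $e$. These open cones are invariant under translation by $L$, satisfy $U_{\bar e}=-U_e$, and cover $V\setminus L$ by Lemma 2.1. A symmetrized partition of unity on the unit sphere of $L^\perp$ gives continuous functions $\lambda_e\ge0$ on $V\setminus L$, with sum $1$, such that

$$\lambda_e(cx+z)=\lambda_e(x)\quad(c>0,\ z\in L),\qquad\lambda_{\bar e}(x)=\lambda_e(-x),$$

and such that $\lambda_e$ vanishes near every point of $V\setminus L$ outside $U_e$.

Given $x$ and $L$, construct a random path $\beta_L(x)$ starting at $L$ as follows. Stop if the current flat contains $x$. Otherwise, leave it along the edge $e$ with probability $\lambda_e(x)$.

Every form of $\mathcal A$ vanishing on $L$ has the same sign on $\beta_L(x)$ as at $x$. For a form with nonzero sign on the path, this follows from the definition of $U_e$. Any other such form vanishes on the last flat, which contains $x$. In particular, the flag $\xi(x):=\beta_{\{0\}}(x)$ lies in the cell of $x$.

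Consider the formal power series in variables $t=(t_e)$ given by

$$Z_L(x,t):=\mathbb E\exp\Big(\sum_et_e\,y_e(\beta_L(x))\Big).$$

Define series $\phi_L$, by downward induction on $L$, through

$$\log Z_L=\sum_{M\supset L}\phi_M.\tag{2.3}$$

The series $\log Z_L$ has no constant term and vanishes for $x\in L$. It is unchanged by $x\mapsto cx+z$ ($c>0$, $z\in L$) and by $(x,t)\mapsto(-x,-t)$. By induction, $\phi_L$ has the same properties. Also $\phi_V=0$.

We claim that the coefficients of $\phi_L$ are continuous on $V\setminus L$. Assume this for all larger flats, take $x_0\notin L$, and put $M=L\vee x_0$. If $L\subset L'\subsetneq M$, then $x_0\notin L'$. If an edge $e$ starting at such an $L'$ is not contained in $M$, some form of $\mathcal A$ vanishes on $M$ but not on $e$. Then $x_0\notin U_e$, so $\lambda_e$ vanishes near $x_0$.

Hence, for $x$ near $x_0$, the path $\beta_L(x)$ passes through $M$ with probability one. The law of its part before $M$ is continuous in $x$, and the remaining part is an independent copy of $\beta_M(x)$. Therefore $Z_L=YZ_M$ near $x_0$, where $Y$ has constant term $1$ and continuous coefficients. By (2.3),

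$$\phi_L=\log Y-\sum_{M'\supsetneq L,\ M'\not\supset M}\phi_{M'}.$$

No flat $M'$ in this sum contains $x_0$, so the claim follows.

A coefficient of degree $j\ge1$ of $\phi_L$ is odd in $x$ if $j$ is odd, and even if $j$ is even. By Lemma A.1 it lies in $\overline{N_1}$ or $\overline{N_2}$ respectively, and so in $\overline{N_j}$ in both cases. Exponentiating (2.3) and using (2.1), we find that the coefficients of degree $j$ of $Z_{\{0\}}$ lie in $\overline{N_j}$. That is,

$$x\mapsto\mathbb E\,q(\xi(x))\ \text{ belongs to }\overline{N_j}\quad\text{for all }q\in\Pi_j.$$

Let $\chi_M$ be the indicator of the set of $x$ with $\{0\}\vee x=M$. Since $1_L=\sum_{M\subset L}\chi_M$, Lemma A.1 and induction give $\chi_M\in\overline{N_1}$. The function

$$g(x):=\mathbb E\,p(\xi(x))+\sum_M\chi_M(x)\,\mathbb E\,p_M(\xi(x))$$

has the required properties. □

### 2.3. Bounds for Functions with Small Differences

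Fix $\Lambda\subset\mathcal A$. An edge starting at $L$ is *admissible* if every form of $\Lambda$ vanishing on $L$ is nonnegative on it. A path is admissible if all its edges are. Equivalently, every form of $\Lambda$ vanishing on its first flat has nonnegative sign on the path. Let $\Gamma(X,\Lambda)$ be the set of admissible flags ending at the flat $X$. Put

$$c_{-1}:=1,\qquad c_k:=\big(\tfrac32(d+1)\big)^k\quad(k\ge0).$$

**Theorem 2.3.** *Let $k\ge-1$, and let $F$ have $(k+1)$st differences at most $\delta$ on $\Gamma(X,\Lambda)$. Then there is a $p\in\Pi_k$ with $|F-p|\le c_k\delta$ on $\Gamma(X,\Lambda)$.*

**Proof.** For $k=-1$ the hypothesis says that $|F|\le\delta$, and for $k=0$ it says that $F$ has oscillation at most $\delta$. Let $k\ge1$, and assume the theorem for smaller $k$ and all flats. We may suppose that $\Gamma(X,\Lambda)$ is nonempty. All flats and edges below are contained in $X$.

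First we choose two admissible paths from each flat $L$ to $X$. Take a point $z$ in the cell of a member of $\Gamma(X,\Lambda)$. Lemma 2.1, applied to $z$, gives an admissible path $\eta_W$ from each flat $W$ to $X$. Let $W(L)$ be the intersection of $X$ with the kernels of those forms of $\Lambda$ that vanish on $L$. Every path from $L$ to $W(L)$ is admissible. Choose one, $\beta_L$, and put

$$\gamma_L^+:=\beta_L\,\eta_{W(L)},\qquad\gamma_L^-:=\bar\beta_L\,\eta_{W(L)}.$$

If $\beta,\beta'$ are any two paths from $L$ to $W=W(L)$, then

$$\beta\eta_W,\quad\beta'\eta_W,\quad\bar\beta'\eta_W,\quad\bar\beta\eta_W,\tag{2.4}$$

placed at $00,01,10,11$, form a $2$-cube. Indeed, a form vanishing on $W$ has the same sign on all four. Any other form vanishing on $L$ has signs $s,s',-s',-s$ with $s,s'=\pm1$, and this pattern depends on one coordinate.

For $\alpha\in\Gamma(L,\Lambda)$ and an admissible edge $e$ from $L$ to $M$, define

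$$\Phi(\alpha):=\tfrac12\big(F(\alpha\gamma_L^+)+F(\alpha\gamma_L^-)\big),\qquad D_e(\alpha):=\Phi(\alpha e)-\Phi(\alpha).$$

For $\xi=(e_1,\dots,e_r)\in\Gamma(X,\Lambda)$ we have $\Phi(\xi)=F(\xi)$, so

$$F(\xi)=\Phi(\emptyset)+\sum_{j=1}^rD_{e_j}(e_1,\dots,e_{j-1}).\tag{2.5}$$

The function $D_e$ is the mean of the two functions $F(\alpha e\gamma_M^\pm)-F(\alpha\gamma_L^\pm)$. By (2.2), its $k$th differences on $\Gamma(L,\Lambda)$ are at most $\delta$.

We now approximate the terms of (2.5). A polynomial on $\Gamma(L,\Lambda)$ will always be written using only edges contained in $L$, since the other variables vanish there. Its value is then unchanged when a flag is continued beyond $L$.

Suppose first that $\bar e$ is not admissible. Then $y_e$ is the indicator, on $\Gamma(X,\Lambda)$, of the flags containing $e$. By induction, $D_e$ is within $c_{k-1}\delta$ of some $q_e\in\Pi_{k-1}$. We assign to $e$ the polynomial $y_eq_e\in\Pi_k$.

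Suppose next that both $e$ and $\bar e$ are admissible. Then every form of $\Lambda$ vanishing on $L$ vanishes on $M$, so $W(M)=W(L)$. Put $O_e=(D_e-D_{\bar e})/2$ and $S_e=(D_e+D_{\bar e})/2$. The $k$th differences of $O_e$ are at most $\delta$, while

$$\begin{aligned}4S_e(\alpha)={}&\big[F(\alpha e\gamma_M^+)+F(\alpha\bar e\gamma_M^-)-F(\alpha\gamma_L^+)-F(\alpha\gamma_L^-)\big]\\&+\big[F(\alpha e\gamma_M^-)+F(\alpha\bar e\gamma_M^+)-F(\alpha\gamma_L^+)-F(\alpha\gamma_L^-)\big].\end{aligned}$$

Each bracket is an alternating sum over $\alpha$ followed by a $2$-cube of the form (2.4). By (2.2), the $(k-1)$st differences of $S_e$ are at most $\delta/2$.

By induction, $O_e$ is within $c_{k-1}\delta$ of some $q_e\in\Pi_{k-1}$, and $S_e$ is within $c_{k-2}\delta/2$ of some $q'_e\in\Pi_{k-2}$. Since $D_e=S_e+O_e$ and $D_{\bar e}=S_e-O_e$, we assign to the pair $\{e,\bar e\}$ the polynomial $y_eq_e+y_e^2q'_e\in\Pi_k$.

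Let $p$ be the sum of $\Phi(\emptyset)$ and all the assigned polynomials. Each of these vanishes on the admissible flags that do not use its edge or pair of edges. A flag has at most $d+1$ edges, so (2.5) gives

$$|F-p|\le(d+1)\big(c_{k-1}+\tfrac12c_{k-2}\big)\delta\le c_k\delta.\qquad\square$$

## 3. The Distance to Networks of Order $k$

We return to functions on $\mathbb R^d$. After two examples we prove the main inequality (Theorem 3.1), and then examine its constant (Theorem 3.3).

### 3.1. Examples of Functions That Cannot Be Approximated

For $m\le d$, the points

$$x_n^\sigma=\big((-1)^{\sigma_1}n^{-1},\dots,(-1)^{\sigma_m}n^{-m},0,\dots,0\big)$$

form an asymptotic $m$-cube, because the sign of an affine function is eventually decided by its first nonzero coefficient. Thus, for $k<d$, the function $f=\prod_{i\le k+1}\operatorname{sgn}x_i$ has $E_k(f)=1$ on any neighborhood of the origin. The same cube with $m=2$, placed at a corner, shows that the indicator of a square has $E_1\ge1/4$.

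Cubes that shrink to a point do not suffice. In the plane, the points $((-1)^{\sigma_1}n^{-2},\ \sigma_2+n^{-1})$ form an asymptotic $2$-cube. It shows that $x_2\,1_{\{x_1\ge0\}}$ is not approximable by $N_1$ on $[-2,2]^2$. Yet this function is approximable to any given accuracy on a small enough neighborhood of each point.

### 3.2. Bounds for Convex Domains

**Theorem 3.1.** *Let $K\subset\mathbb R^d$ be a nonempty convex set, not necessarily closed or bounded. For every bounded $f:K\to\mathbb R$ and every $k\ge0$,*

$$2^{-k-1}\omega_{k+1}(f)\le E_k(f)\le(2d+3)^k\,\omega_{k+1}(f).$$

**Proof.** On an asymptotic $(k+1)$-cube, the indicator of an intersection of $k$ half-spaces eventually ignores some coordinate of $\sigma$, so its alternating sum is zero. Hence $\omega_{k+1}(f)=\omega_{k+1}(f-h)\le2^{k+1}\sup_K|f-h|$ for all $h\in N_k$. This proves the first inequality.

The second is clear if $K$ is a point. It is also clear for $k=0$, since $\omega_1(f)$ is the oscillation of $f$. Let $k\ge1$. Passing to the affine hull, we may assume that $d\ge1$ and that $K$ has nonempty interior.

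Fix $\delta>\omega_{k+1}(f)$. By Lemma B.1, there is a finite set $\mathcal A_0$ of affine functions such that

$$\Big|\sum_{\sigma\in\{0,1\}^{k+1}}(-1)^{|\sigma|}f(x^\sigma)\Big|\le\delta\tag{3.1}$$

whenever $x^\sigma\in K$ and, for each $\ell\in\mathcal A_0$, the sign of $\ell(x^\sigma)$ depends on at most one coordinate of $\sigma$. Otherwise that lemma would produce an asymptotic cube all of whose terms violate (3.1).

The signs of the members of $\mathcal A_0$ divide $\mathbb R^d$ into finitely many convex sets $C$. Choose $x_C\in C\cap K$ whenever this intersection is nonempty, and put $F=f(x_C)$ on $C$. For $x\in C\cap K$, apply (3.1) with $x$ at one vertex and $x_C$ at all the others. This gives

$$|f-F|\le\delta\quad\text{on }K.\tag{3.2}$$

Apply Lemma B.2 to $K$ and each $C$ disjoint from it, and intersect the resulting sets. We obtain a convex set $P_0\supset K$ on which $F$ is defined, and which is a Boolean combination of half-spaces. Let $P=\{c(x,1)\mid c>0,\ x\in P_0\}$, and extend $F$ to be constant on rays.

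Choose an arrangement $\mathcal A$, containing the nonzero members of $\mathcal A_0$, for which the convex cone $P$ is a union of cells. Then $F$ is constant on cells, and so is defined on the flags lying in $P$. Replacing each flag of a cube by the corresponding point $x_C$, we see from (3.1) that $F$ has $(k+1)$st differences at most $\delta$ on these flags.

Let $M$ be a flat spanned by a cell in $P$, and let $\Lambda_M$ consist of the forms of $\mathcal A$ that are nonnegative on $P\cap M$. The closure of $P\cap M$ is a polyhedral cone spanning $M$. Its relative boundary is covered by the kernels of the forms of $\mathcal A$ that do not vanish on $M$. It therefore equals $\{x\in M\mid\ell(x)\ge0\text{ for all }\ell\in\Lambda_M\}$. A cell in this cone that spans $M$ lies in its relative interior, and hence, by convexity, in $P$. Thus $\Gamma(M,\Lambda_M)$ is exactly the set of flags that lie in $P$ and end at $M$.

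For $M=V$, Theorem 2.3 gives a $p\in\Pi_k$ with $|F-p|\le c_k\delta$ on $\Gamma(V,\Lambda_V)$.

For $M\ne V$, apply Lemma 2.1 to a point of an open cell in $P$. This gives a path $\gamma_M$ from $M$ to $V$ that is admissible for $\Lambda_V$. Since $\Lambda_V\subset\Lambda_M$, we have $\xi\gamma_M\in\Gamma(V,\Lambda_V)$ for all $\xi\in\Gamma(M,\Lambda_M)$. By (2.2), the function $F(\xi)-F(\xi\gamma_M)$ has $k$th differences at most $\delta$ on $\Gamma(M,\Lambda_M)$. By Theorem 2.3, it is within $c_{k-1}\delta$ of some $q_M\in\Pi_{k-1}$.

Since $y_e(\xi\gamma_M)=y_e(\xi)+y_e(\gamma_M)$, the expression

$$p_M(\xi):=q_M(\xi)+p(\xi\gamma_M)-p(\xi)$$

is given by a polynomial in $\Pi_{k-1}$. Put $p_M=0$ for $M=V$ and for flats not spanned by a cell in $P$. Then

$$|F(\xi)-p(\xi)-p_M(\xi)|\le(c_k+c_{k-1})\delta$$

for every flag $\xi$ lying in $P$, where $M$ is its last flat.

Theorem 2.2 now provides a $g\in\overline{N_k}$ with $|F-g|\le(c_k+c_{k-1})\delta$ on $P$. Together with (3.2), this gives

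$$E_k(f)\le(c_k+c_{k-1}+1)\delta\le\big(\tfrac32(d+1)+2\big)^k\delta\le(2d+3)^k\delta.$$

Let $\delta$ decrease to $\omega_{k+1}(f)$. □

**Corollary 3.2.** *A bounded function $f$ on a convex set $K$ is a uniform limit of Heaviside networks with one hidden layer if and only if*

$$f(x_n)+f(x_n')-f(z_n)-f(z_n')\to0$$

*for all sequences in $K$ such that each half-space, for large $n$, contains as many of $x_n,x_n'$ as of $z_n,z_n'$.*

**Proof.** Take $k=1$. A function $u:\{0,1\}^2\to\{0,1\}$ depends on at most one coordinate exactly when $u(00)+u(11)=u(01)+u(10)$. □

### 3.3. Tightness of the Bounds

For $k=1$, the next theorem matches Theorem 3.1 up to an absolute constant.

**Theorem 3.3.** *Let $k\ge1$ and $r=\lceil k/2\rceil$. There is a $c>0$, depending only on $k$, such that for each $d>4r$ some bounded function on $(0,1)^d$ satisfies $\omega_{k+1}(f)\le1$ and $E_k(f)\ge c\,d^{\,r}$.*

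**Proof.** Let $D=\lfloor(d-1)/(4r)\rfloor$, and let $I$ be a set with $4D$ elements. A *step* of an ordering of $I$ is a pair $(T,j)$, where $j\in I$ and $T$ is the set of its predecessors. For $j\in J\subset I$,

$$1\{j\text{ is the first element of }J\}=\sum_{T\subset I\setminus J}1\{(T,j)\text{ is a step}\}.\tag{3.3}$$

By Möbius inversion, as in (Block and Marschak 1960), the step indicators are in turn linear combinations of the left sides of (3.3).

Let $G$ be the function on orderings given by Lemma C.1. Let $\zeta_j$, $j\in I$, be independent and uniform on $[1,2]$. For $x\in(0,1)^I$, let $\pi(x)$ list the indices in decreasing order of $\zeta_jx_j$, and put

$$f_0(x):=\mathbb E\,G(\pi(x)).$$

Consider an asymptotic cube $(x_n^\sigma)$ in $(0,1)^I$, and write $x_J=(x_j)_{j\in J}$. Pass to a subsequence along which $x_J/|x_J|$, evaluated at $x_n^\sigma$, has a limit $u_J^\sigma$ for every $\sigma$ and every nonempty $J$.

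A continuous function $\psi$ on the nonnegative part of the unit sphere extends to an odd continuous function on the sphere. Hence $\psi(x_J/|x_J|)\in\overline{N_1}$ by Lemma A.1, and $\psi(u_J^\sigma)$ has alternating sum zero on each two-dimensional face of the cube. Since $\psi$ is arbitrary, on each such face

$$\{u_J^{00},u_J^{11}\}=\{u_J^{01},u_J^{10}\}\quad\text{as multisets.}\tag{3.4}$$

Almost surely, for every $J$ and $\sigma$, the numbers $\zeta_j(u_J^\sigma)_j$ have a unique maximum. Its index is eventually the first element of $J$ in $\pi(x_n^\sigma)$. Thus $\pi(x_n^\sigma)$ is eventually a fixed ordering $\pi^\sigma$. By (3.4) and the inverse of (3.3), the step indicators of $\pi^\sigma$ are affine functions of $\sigma$.

By Lemma C.1(a) and (b), $G(\pi^\sigma)$ is a multilinear polynomial in $\sigma$ of degree at most two, with quadratic coefficients bounded by $8$. By bounded convergence, the same is true of $\lim_nf_0(x_n^\sigma)$.

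Now take $r$ disjoint groups $x^{(1)},\dots,x^{(r)}$ of $4D$ coordinates each, and one further coordinate $z$. For odd $k$, put $f=\prod_if_0(x^{(i)})$. For even $k$, multiply this product by $2\cdot1_{\{z\ge1/2\}}-1$.

On an asymptotic $(k+1)$-cube, every subsequence has a further subsequence along which the factors converge to polynomials in $\sigma$ whose degrees add up to at most $k+1$. The limiting alternating sum is, up to sign, the coefficient of $\sigma_1\cdots\sigma_{k+1}$ in their product. Only the terms of highest permitted degree contribute, so

$$\omega_{k+1}(f)\le(k+1)!\,8^r.\tag{3.5}$$

To bound $E_k(f)$ from below, choose an ordering of each group. Give the coordinates the values $\tau,\tau^2,\dots,\tau^{4Dr}$, group by group and in the chosen orders. For even $k$, put $z=\frac12\pm\tau^{4Dr+1}$. Set all unused coordinates equal to $\frac12$. If $\tau<\frac12$, each factor $f_0$ equals the value of $G$ at the chosen ordering.

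On the orderings of each group, take half the difference of the two distributions in Lemma C.1(c). For even $k$, take half the difference of the unit masses at the two values of $z$. The product $\nu$ of these signed measures has total variation one, and $\int f\,d\nu=D^r$.

For small $\tau$, the indicator of a given half-space is, on the support of $\nu$, of one of three kinds. It is constant, or depends only on $z$, or depends only on the first element of some set $J$ in one group. In the last case the group is the first on which the half-space has a nonzero coefficient, and $J$ is the support of its coefficients there.

In a product of $k$ such indicators, either some group is used by at most one factor, or $k$ is even and $z$ is used by none. Integrating over that group, by (3.3) and Lemma C.1(c), or over $z$, gives zero. Thus each $h\in N_k$ has $\int h\,d\nu=0$ for small $\tau$, and so $E_k(f)\ge D^r$. Dividing $f$ by the right side of (3.5) finishes the proof. □

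## 4. Two Further Consequences

Theorem 2.2 also yields more explicit information in two cases: networks of order one, and targets that are indicators of convex polytopes.

We use affine notation for flags. Given $x\in\mathbb R^d$ and independent vectors $v_1,\dots,v_r$, write

$$f(x;v_1,\dots,v_r):=\lim_{\tau\downarrow0}f(x+\tau v_1+\dots+\tau^rv_r).$$

A flag lying in the cone over a compact set begins with the ray through some point $(x,1)$ of that set. Its later edges contain vectors of the form $(v_j,0)$. It is therefore represented by such a list $(x;v_1,\dots,v_r)$, and we identify its flats with the affine subspaces $L_j=x+\operatorname{span}(v_1,\dots,v_j)$.

### 4.1. The Analog of the Regulated Functions

A *step function* is a function of the signs of finitely many affine functions. Call a function $f$ on an open set $\Omega\subset\mathbb R^d$ *regulated* if it is a uniform limit of step functions on each compact subset. By Lemma B.1, this holds exactly when $f(x_n)-f(z_n)\to0$ for all sequences in a compact subset such that each half-space separates $x_n$ from $z_n$ only finitely often.

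For regulated $f$, the limits $f(x;v_1,\dots,v_r)$ exist and depend only on the flag, since this is true of step functions. We put $f(x;0)=f(x)$.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$ be open. A function $f:\Omega\to\mathbb R$ is a uniform limit of elements of $N_1$ on each compact subset if and only if:*

1. *$f$ is regulated;*
2. *for every affine subspace $L$ and every vector $v$, the jump $f(x;v)-f(x)$ is the same for almost all $x\in L\cap\Omega$;*
3. *for every $x\in\Omega$ and every linear subspace $W$, the sum $f(x;v)+f(x;-v)$ is the same for almost all $v\in W$.*

Here "almost all" refers to Lebesgue measure on $L$ or $W$. For $d=1$ the last two conditions follow from the first, and we recover the classical result.

**Proof.** Consider the indicator of $\{\ell\ge0\}$. Its jump along $L$ is constant if $\ell$ vanishes on $L$, and is zero almost everywhere otherwise. The sum in condition 3 is constant if $\ell(x)\ne0$ or if $\ell$ vanishes on $x+W$, and equals $1$ almost everywhere otherwise. The three conditions are preserved by linear combinations and by locally uniform limits of sequences, so they are necessary.

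Conversely, assume the three conditions. Let $J(L,v)$ be the constant in condition 2, and let $2m(x,x+W)$ be the constant in condition 3. We claim that

$$f(x;v_1,\dots,v_r)-f(x;v_1,\dots,v_{r-1})=J(L_{r-1},v_r),\tag{4.1}$$

$$f(x;v_1,\dots,v_r)+f(x;-v_1,\dots,-v_r)=2m(x,L_r).\tag{4.2}$$

Let $h$ be a step function within $\epsilon$ of $f$ near $x$. For all $z$ in a nonempty relatively open subset of $L_{r-1}$ near $x$, the affine functions defining $h$ have the same signs at $z$ as on $(x;v_1,\dots,v_{r-1})$. They then have the same signs on $(z;v_r)$ as on $(x;v_1,\dots,v_r)$. Choosing $z$ outside the exceptional null set proves (4.1) up to an error $4\epsilon$.

Similarly, for $v$ in a nonempty open subset of $\operatorname{span}(v_1,\dots,v_r)$, these functions have the same signs on $(x;\pm v)$ as on $(x;\pm v_1,\dots,\pm v_r)$, with one common choice of sign. This proves (4.2) up to $4\epsilon$. Since $\epsilon$ is arbitrary, the claim follows.

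By (4.1), $J$ is a function $J(e)$ of the edge. For an edge $e$ from $L$ to $M$ and any $x\in L\cap\Omega$, the two identities give

$$\tfrac12\big(J(e)+J(\bar e)\big)=m(x,M)-m(x,L).$$

Summing along a chain of subspaces from $L$ to $\mathbb R^d$, we see that $b(L):=m(x,L)-m(x,\mathbb R^d)$ does not depend on $x\in L\cap\Omega$. If $e_j$ is the edge determined by $v_j$, then (4.1) and (4.2) yield

$$f(x;v_1,\dots,v_r)=m(x,\mathbb R^d)+\sum_{j=1}^r\tfrac12\big(J(e_j)-J(\bar e_j)\big)+b(L_r).\tag{4.3}$$

Every compact subset of $\Omega$ lies in a finite union $K\subset\Omega$ of closed cubes. Take a step function $h$ within $\epsilon$ of $f$ on $K$, and an arrangement for which the cone over $K$ is a union of cells on which $h$ is constant.

On the flags lying in this cone, (4.3) has the form $p+p_M$ with $p\in\Pi_1$ and $p_M=b(M)\in\Pi_0$. Here the term $m(x,\mathbb R^d)$ is attached to the first edge, whose opposite never occurs. These values are within $\epsilon$ of those of $h$. By Theorem 2.2, some $g\in\overline{N_1}$ is within $\epsilon$ of $h$, and so within $2\epsilon$ of $f$, on $K$. □

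### 4.2. Convex Polytopes

Let $\epsilon_k(m)$ be the least uniform error in approximating the conjunction of $m$ bits by a polynomial of degree $k$. For $2^{-m}\le\epsilon\le1/3$, the least $k$ with $\epsilon_k(m)\le\epsilon$ is within absolute constant factors of $\sqrt{m\log(1/\epsilon)}$ (Nisan and Szegedy 1994; Buhrman et al. 1999). Applied directly to a polytope, this gives a bound in terms of the number of facets. In fact only the dimension matters.

**Theorem 4.2.** *Let $Q\subset\mathbb R^d$ be a $d$-dimensional convex polytope in the interior of a bounded set $K$. Then*

$$\epsilon_k(d)\le E_k(1_Q)\le\epsilon_k(2d).$$

*Hence, for $2^{-d}\le\epsilon\le1/3$, the least $k$ with $E_k(1_Q)\le\epsilon$ is within absolute constant factors of $\sqrt{d\log(1/\epsilon)}$.*

**Proof.** Use the arrangement given by the facets of $Q$, the facets of a closed cube containing $K$, and the last coordinate of $V$. Consider only flags lying in the cube. The cells in $Q$ are the relative interiors of its faces.

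A *face edge* is an edge from the affine hull of a nonempty face to that of a face containing it, on the side of the larger face. A flag lies in $Q$ exactly when it begins at a vertex and all its later edges are face edges. Such a flag gives every facet inequality a nonnegative sign. Conversely, each nonempty initial segment of a flag in $Q$ lies in $Q$, so it ends at the affine hull of a face, and the facet inequalities determine the sides.

Take a flag $(x;v_1,\dots,v_d)$ in $Q$. The $2^d$ flags $(x;\pm v_1,\dots,\pm v_d)$ form a cube on which $1_Q$ is a conjunction and every $h\in N_k$ is a polynomial of degree at most $k$. This gives the lower bound.

For the upper bound, let $y$ be the sum of $y_e$ over all face edges. For a flat $M$ of affine dimension $r$, put $b(M)=r$ if $M$ is the affine hull of a face, and $b(M)=r+1$ otherwise. The second case requires $r<d$. Thus, for a flag $\xi$ ending at $M$, the integer $b(M)-y(\xi)$ lies in $\{0,\dots,2d\}$, and it is zero exactly when $\xi$ lies in $Q$.

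By symmetrization (Minsky and Papert 1969), some univariate polynomial $u$ of degree at most $k$ is within $\epsilon_k(2d)$ of $1_{\{0\}}$ on $\{0,\dots,2d\}$. Apply Theorem 2.2 with $p=u(-y)\in\Pi_k$ and $p_M=u(b(M)-y)-u(-y)\in\Pi_{k-1}$. □

## A. Homogeneous Functions

The lemma below, used in Theorems 2.2 and 3.3, rests on two classical facts. Let $\Sigma$ be a Euclidean unit sphere with uniform probability measure $\mu_0$.

First, for any probability measure on $\Sigma$, the empirical measures converge to it almost surely, uniformly over the sets $\{w\mid w\cdot x\ge0\}$ (Vapnik and Chervonenkis 1971).

Second, if $Y$ is a spherical harmonic of odd degree, then

$$\int_\Sigma\operatorname{sgn}(w\cdot u)\,Y(w)\,d\mu_0(w)=c\,Y(u),\qquad u\in\Sigma,\tag{A.1}$$

with $c\ne0$ (Groemer 1996, Sect. 3.4). This is trivial when $\Sigma$ consists of two points.

**Lemma A.1.** *Let $L\ne V$ be a linear subspace. Then $1_L\in\overline{N_1}$. Moreover, let $\phi:V\to\mathbb R$ vanish on $L$, be continuous off $L$, and satisfy $\phi(cx+z)=\phi(x)$ for $c>0$ and $z\in L$. If $\phi$ is odd, then $\phi\in\overline{N_1}$. If $\phi$ is even, then $\phi\in\overline{N_2}$.*

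**Proof.** Let $\Sigma$ be the unit sphere of $L^\perp$. By the first fact and linearity, $x\mapsto\mu\{w\mid w\cdot x\ge0\}$ lies in $\overline{N_1}$ for each finite signed measure $\mu$ on $\Sigma$. The same holds with the inequality reversed, and therefore for $\mu\{w\mid w\cdot x=0\}$ and $\int\operatorname{sgn}(w\cdot x)\,d\mu(w)$.

Since $\mu_0\{w\mid w\cdot x=0\}=1_L(x)$, the first assertion follows. The odd case follows from (A.1), because the harmonics of odd degree span a dense subspace of the odd continuous functions on $\Sigma$. For even $\phi$, write $\phi(u)=\sum_iu_i\cdot(u_i\phi(u))$ in orthonormal coordinates on $\Sigma$, and use (2.1). □

## B. Compactness and Separation

The two lemmas in this appendix reduce Theorem 3.1 to a single arrangement.

Let $I$ be a finite set and let $R\subset\{-1,0,1\}^I$. Say that a form $\ell$ *accepts* a family $(x^i)\in V^I$ if $(\operatorname{sgn}\ell(x^i))_{i\in I}\in R$.

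**Lemma B.1.** *Let $B\subset V^I$. Suppose that, for each finite set of forms, some member of $B$ is accepted by all of them. Then there is a sequence in $B$ such that every form accepts all but finitely many of its terms.*

**Proof.** By compactness of $\{-1,0,1\}^{V^*\times I}$, there are functions $s^i:V^*\to\{-1,0,1\}$ with the following property. For each finite set of forms, some $(x^i)\in B$ is accepted by them and satisfies $\operatorname{sgn}\ell(x^i)=s^i(\ell)$ for those forms and all $i$. In particular, $(s^i(\ell))_i\in R$ for every $\ell$.

The set $T^i=\{\ell\mid s^i(\ell)\ge0\}$ is a convex cone whose union with its negative is the whole space. Any such cone is the positive hull of a countable subset. This is clear if the cone is the whole space. Otherwise it lies in a closed half-space, and so contains the corresponding open half-space. The open half-space is the positive hull of a countable dense subset, and induction on the dimension applies to the part of the cone in the boundary hyperplane.

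Enumerate the union over $i$ of these countable generating sets. Choose $(x_n^i)\in B$ having the signs $s^i$ on the first $n$ forms in the list.

Let $\ell\in T^i$, and write it as a positive combination of generators $\ell_1,\dots,\ell_q$ of $T^i$. The sign of $\ell$ is the same at all points where each $\ell_j$ has the sign $s^i(\ell_j)\ge0$. At some such point it equals $s^i(\ell)$. Hence $\operatorname{sgn}\ell(x_n^i)=s^i(\ell)$ for large $n$. Replacing $\ell$ by $-\ell$ covers the remaining forms. □

**Lemma B.2.** *If $K$ and $C$ are disjoint convex subsets of a finite-dimensional affine space, then some convex Boolean combination of half-spaces contains $K$ and misses $C$.*

**Proof.** This is trivial if either set is empty. Otherwise, there is a nonconstant affine function $\ell$ with $\ell\ge0$ on $K$ and $\ell\le0$ on $C$. By induction on the dimension, choose a suitable set $P'$ in the hyperplane $\{\ell=0\}$ for the parts of $K$ and $C$ lying there. Then $\{\ell>0\}\cup P'$ is convex and has the required properties. □

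## C. An Inequality for Orderings

Here we construct the function used in Theorem 3.3, where steps were defined.

**Lemma C.1.** *For each $D\ge1$, there is a function $G$ on the orderings of a set with $4D$ elements such that:*

*(a) $G$ is a polynomial of degree two in the step indicators;*

*(b) if $\pi,\pi'$ together have the same steps, counted with multiplicity, as $\rho,\rho'$, then*

$$|G(\pi)+G(\pi')-G(\rho)-G(\rho')|\le8;$$

*(c) there are two probability distributions, concentrated on $\{G=D\}$ and $\{G=-D\}$ respectively, that give each step the same probability.*

**Proof.** Name the elements $a_i^\pm,b_i^\pm$, where $1\le i\le D$. An index $i$ is *open* in a set $T$ if $T$ contains both of $a_i^\pm$ and neither of $b_i^\pm$. The set $T$ is *late* if it contains both of $b_i^\pm$ for some $i$.

Put $A_i(\pi)=s$ if $\pi$ has a step $(T,a_i^s)$ such that $i$ is the only index open in $T\cup\{a_i^s\}$. Put $B_i(\pi)=t$ if $b_i^t$ precedes $b_i^{-t}$ and the set of its predecessors is not late. In all other cases these functions are zero. Both are linear combinations of step indicators, so $G:=\sum_iA_iB_i$ satisfies (a).

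For (b), let $\emptyset=T_0\subset\dots\subset T_q$ be the common initial sets of $\pi$ and $\pi'$. They are also initial sets of $\rho$ and $\rho'$. Strictly between $T_{j-1}$ and $T_j$, the initial sets of $\pi$ and $\pi'$ differ, so only one of their steps leaves each such set. Hence, on each *block* $T_j\setminus T_{j-1}$, one of $\rho,\rho'$ agrees with $\pi$ and the other with $\pi'$.

For these four orderings, $A_i$ depends only on the order within the block where the pair $a_i^\pm$ is completed. Likewise, $B_i$ depends only on the order within the block where one of $b_i^\pm$ first appears. The contribution of $i$ to the sum in (b) is therefore either $0$ or

$$\big(A_i(\pi)-A_i(\pi')\big)\big(B_i(\pi)-B_i(\pi')\big),$$

and it is $0$ if the two blocks coincide. Its absolute value is at most $4$.

Suppose the contribution is nonzero, and let $T_j\setminus T_{j-1}$ be the block of $B_i$. If $T_{j-1}$ were late, both values of $B_i$ would be zero. If $T_j$ were not late, it would contain just one element $b_i^t$, and both values would be $t$. So $T_j$ is the first late set in the chain, and $j$ does not depend on $i$.

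Furthermore, one of $A_i(\pi),A_i(\pi')$ is nonzero. The block of $A_i$ must then precede that of $B_i$, so $i$ is open in $T_{j-1}$. Among the indices open in $T_{j-1}$, only the one whose pair $a_i^\pm$ is completed first in $\pi$ can have $A_i(\pi)\ne0$. The same holds for $\pi'$. Thus at most two indices contribute, which proves (b).

For (c), given $s,t\in\{\pm1\}^D$, consider the ordering

$$a_1^{-s_1},a_1^{s_1},b_1^{t_1},\ \dots,\ a_D^{-s_D},a_D^{s_D},b_D^{t_D},\ b_1^{-t_1},\dots,b_D^{-t_D}.$$

It has $G=\sum_is_it_i$. The step in any given position depends either on $t$ alone or on $(t_1,\dots,t_{i-1},s_i)$ alone, for some $i$. If $t$ is uniformly distributed, this step therefore has the same distribution for $s=t$ as for $s=-t$. These two choices give the required distributions. □
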